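# Four Derivatives Double the Exponent: Minimax Generalization of the Shared Model in Personalized Federated Learning with Linear Heads

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized Federated Learning (PFL) often trains one shared body and a personal head for each of $m$ clients, with $S$ samples per client. Standard distribution-free excess risk bounds contain a term $S^{-1/2}$ that does not shrink with $m$. We determine how much of this term the shared body must pay. We consider $2^d$ arbitrary bodies with bounded features and linear heads of any dimension. The loss is Lipschitz, strongly convex on a bounded range of predictions, and Hölder smooth of order $s\ge2$. The learned body is evaluated with its best heads, against the best model with norm-bounded heads. For $d\le mS$, and in the worst case over such losses, the minimax error is

$$\sqrt{d/(mS)}+S^{-\min\{s,4\}/4}$$

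up to factors polylogarithmic in $mS$. Thus a Lipschitz gradient alone allows no polynomial gain, four derivatives double the exponent, and further smoothness adds nothing. For the logistic loss the second term is $1/S$, whereas joint empirical risk minimization can remain at $S^{-1/2}$ for every weight decay and every $m$. The result is statistical: our procedure scores each candidate body and is not claimed to be efficient.

## 1 INTRODUCTION

Federated systems often have many clients and little data on each. Partial Model Personalization handles their heterogeneity by sharing a feature extractor, the *body*, and keeping a linear *head* on each client (Arivazhagan et al., 2019; Collins et al., 2021; Pillutla et al., 2022). The two parts have different lifetimes. A client can refit its head when new data arrive, but repairing the body takes the whole federation.

Anonymous (2024) set out to separate the shared and personal errors of this architecture by uniform stability, and asked for sharper stability methods. That work bounds the generalization gap for a given training budget. It leaves open how good the shared model can become. Multitask theory gives an excess risk with two terms: a cost for the body, which vanishes as $m$ grows, and a cost $S^{-1/2}$ for the heads (Maurer et al., 2016). Every body is judged through heads fitted on $S$ samples, so the second cost also enters the choice of the body. Can many clients learn a body more accurately than any of them can learn its head?

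We show that the answer depends on the smoothness of the loss beyond the second order, which the usual analyses do not use. Table 1 compares the results. Our contributions are as follows.

- **A faster rate for the shared model.** For linear heads and losses satisfying Assumptions 1–3, we attain shared error $\widetilde{\mathcal O}(\sqrt{d/(mS)}+S^{-\min\{s,4\}/4})$. The client distributions are arbitrary, and the head dimension does not appear. Softmax cross-entropy is covered.
- **Matching lower bounds.** Both terms are optimal up to logarithmic factors in $mS$, even if all raw data are pooled. Over these smoothness classes, $s\ge4$ is necessary and sufficient for the rate $1/S$.
- **A separation from the standard objective.** For the logistic loss, exact minimization of the usual PFL objective can have shared error $\Omega(S^{-1/2})$, whatever the weight decay and the number of clients.

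Table 1: Distribution-free guarantees. Here $d$ measures the complexity of the bodies, and logarithmic factors are omitted.

| Result | Setting | Error |
|---|---|---|
| Maurer et al. (2016) | Joint ERM, norm-bounded heads | $\mathcal O(\sqrt{d/(mS)}+S^{-1/2})$ |
| Aliakbarpour et al. (2024) | Agnostic halfspace heads in $\mathbb R^k$, many tasks | $\mathcal O(\sqrt{k/S})$ |
| Theorem 3 | Joint ERM, logistic loss, any weight decay | $\Omega(S^{-1/2})$ |
| Theorems 1 and 2 | Best procedure, Assumptions 1–3 | $\Theta(\sqrt{d/(mS)}+S^{-\min\{s,4\}/4})$ |

## 2 RELATED WORK

**Generalization for PFL.** Baxter (2000) and Maurer et al. (2016) prove uniform convergence bounds for shared representations. Sharper rates are known for shared linear subspaces under distributional assumptions (Collins et al., 2021; Niu et al., 2024; Even & Massoulié, 2025; Cai et al., 2026). Closest to our question, Aliakbarpour et al. (2024) show that a representation can be learned from tasks too small to train their own heads. That result assumes realizability, and their agnostic bound uses order $\varepsilon^{-2}$ samples per task. Kong & Valiant (2018) show that the risk of the best linear predictor can be easier to estimate than the predictor itself.

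**Stability and bias correction.** Uniform stability bounds the effect of one sample (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010; Hardt et al., 2016). We also need to bound the sum of the squared effects in each fixed direction. The bias that personal parameters induce in shared ones is the incidental parameter problem of Neyman & Scott (1948). Corrections use jackknives, orthogonalization or higher-order expansions (Hahn & Newey, 2004; Bonhomme et al., 2024; Lin et al., 2024; Chang & Kuchibhotla, 2026).

Several of our tools have earlier sources. Complex randomization was used to remove bias by Stefanski (1989). Linear corrections that make successive objectives agree to first order appear in multigrid optimization (Nash, 2000). Deriving concentration from a covariance identity follows Houdré & Privault (2002). Our lower bounds use moment matching (Lepski et al., 1999; Wu & Yang, 2016).

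## 3 PROBLEM FORMULATION

### 3.1 Problem Setup

**Personalized Federated Learning.** Client $i\in[m]$ holds $S$ independent samples $z=(x,y)$ from an arbitrary distribution $\mathcal D_i$. The clients' samples are independent. A body $u$ in a finite family $\mathcal U$ maps $x$ to a matrix $\Phi_u(x)\in\mathbb R^{q\times k}$. A head $v\in\mathbb R^k$ has risk

$$f_i(u,v)=\mathbb E_{(x,y)\sim\mathcal D_i}\,\ell(\Phi_u(x)v,y),$$

and $\hat f_i$ denotes the empirical risk. An ordinary classification layer applied to a feature vector has this form, with $v$ its vectorized weight matrix. The dependence on $u$ is arbitrary, so the body may be a deep network.

**C-PFL and D-PFL.** In centralized PFL a server computes averages. In decentralized PFL the clients use a symmetric gossip matrix with spectral gap $1-\lambda_W>0$.

### 3.2 Shared Error and Excess Risk

**Definition 1 (Shared Error).** For a radius $B>0$,

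$$\mathcal E_B(\hat u)=\frac1m\sum_{i}\inf_{v}f_i(\hat u,v)-\min_{u\in\mathcal U}\frac1m\sum_{i}\min_{\|v\|\le B}f_i(u,v).$$

The excess risk of a trained model is $\mathcal E_B(\hat u)$ plus the average suboptimality of its heads. Thus $\mathcal E_B$ is the part that no later fine-tuning of the heads can remove. If the population problem has a minimizer with heads of norm at most $B$, the second term is the global minimum.

### 3.3 Basic Assumptions

Let $G\ge1\ge\alpha>0$ and $s\ge2$.

**Assumption 1 (Bounded Features).** $\|\Phi_u(x)\|_{\rm op}\le1$ for all $u,x$.

**Assumption 2 (Smoothness of Order $s$).** For every $y$, $|\ell(0,y)|\le G$. The derivatives of $\ell(\cdot,y)$ of orders $1,\dots,\lceil s\rceil-1$ are bounded by $G$. The last of them is Hölder with exponent $s-\lceil s\rceil+1$ and constant $G$.

**Assumption 3 (Local Curvature).** Each $\ell(\cdot,y)$ is $\alpha$-strongly convex on $\{\|a\|\le B+1\}$.

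The case $s=2$ is the usual Lipschitz gradient condition. Assumption 3 concerns the prediction, so the risk need not be strongly convex in the head. The logistic loss, and softmax cross-entropy with one logit fixed at zero, satisfy Assumptions 2 and 3 for every $s$. Constants $C,c>0$ depend only on $(q,s,G,\alpha,B)$.

## 4 THEORETICAL ANALYSIS

### 4.1 Upper Bound for the Shared Error

Each client assigns a score to each body, and the federation chooses the smallest average score. For $s=2$ the score is $\hat V=\min_{\|v\|\le B}\hat f_i(u,v)$. For $s>4$ we use the construction for $s=4$. So let $2<s\le4$, fix a client and a body, and write $\Phi=\Phi_u$.

**Scales.** Put $n=\lfloor S/16\rfloor$ and $K=(\log n)^{C_0}$, with $C_0$ a large constant. Define

$$\sigma_j=2^jn^{-1/4},\qquad \lambda_j=\frac{K}{n\sigma_j^2},\qquad \lambda=K^2n^{-s/4},\qquad \omega=\frac{K^3}{\sqrt n},$$

for $0\le j\le J$, where $J$ is the last index with $\sigma_J\le1/\log n$. With $\zeta\sim N(0,I_q)$, let

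$$\ell_j(a,y)=2\,\mathbb E\ell(a+\sigma_j\zeta,y)-\mathbb E\ell(a+\sqrt2\sigma_j\zeta,y),\qquad \rho_j=\ell_j-\ell_{j+1}.$$

These are Gaussian convolutions, so they extend to entire functions of $a$. We fit one head per scale, and replace each detail $\rho_l$ by its tangent at the prediction of head $l$. For $\mathbf a=(a_0,\dots,a_J)$, with $y$ suppressed, this gives

$$g_j(\mathbf a)=\nabla\ell_j(a_j)+\sum_{l<j}\nabla\rho_l(a_l),\qquad
\Theta(\mathbf a)=\ell_J(a_J)+\sum_{l<J}\big[\rho_l(a_l)+\nabla\rho_l(a_l)^\top(a_J-a_l)\big].$$

Transposes never include complex conjugation.

**Weights.** Let $A=1+32G/\alpha$. The measure $\nu$ on $\mathbb C$ has a unit atom at $1$. On the circle $c=Ae^{\mathrm i\vartheta}$ it has density $\frac1\pi\sum_{r\ge2}A^{-r}(1-\cos r\vartheta)$ in $\vartheta$. A *batch* $\Pi$ consists of a Poisson$(n\nu(\mathbb C))$ number of samples, each with an independent weight $c\sim\nu/\nu(\mathbb C)$.

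For $t\ge\lambda$ and complex heads $\mathbf v=(v_0,\dots,v_J)$, consider

$$(\lambda_j+t)v_j+\frac1n\sum_{(x,y,c)\in\Pi}c\,\Phi(x)^\top g_j(\Phi(x)\mathbf v,y)=0,\qquad 0\le j\le J. \tag{1}$$

Here $\Phi(x)$ acts on each head. A solution is *admissible* if, at every point of the batch, $\Phi(x)\mathbf v$ lies in

$$\mathcal R=\{\mathbf a:\ \|\mathrm{Re}\,a_j\|\le B+1,\ \|\mathrm{Im}\,a_j\|_\infty\le2\sigma_j\ \text{ for all }j\}.$$

Solving (1) *fails* unless $|\Pi|\le8n$ and there is exactly one admissible solution. Write $\mathrm{ht}(\mathbf v,x)=\max_j\|\Phi(x)v_j\|$.

> **Algorithm 1: Local scoring.**
> 1. Draw independent batches $\Pi,\Pi'$ from two disjoint groups of $8n$ samples. If a solve below fails, set $Y=0$ and go to line 5.
> 2. Let $t$ decrease from $t_0=n$ to $t_{\bar r}=\lambda$ in $\bar r=n^3$ equal steps, solving (1) on $\Pi$ each time. Stop early if $\mathrm{ht}(\mathbf v,x)>B+0.2$ at a point of $\Pi$. Call the last pair $(\hat t,\hat{\mathbf v})$.
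> 3. Replace $\Phi$ by zero on $\hat E=\{x:\mathrm{ht}(\hat{\mathbf v},x)>B+0.5\}$, and solve (1) on $\Pi'$ with $t=\hat t$.
> 4. Set $Y=\mathrm{Re}\big[\frac1n\sum_{\Pi'}c\,\Theta(\Phi(x)\mathbf v,y)+\frac\lambda2v_J^\top v_J\big]$.
> 5. Return $Y$ clipped to $[\hat V-\omega,\hat V+\omega]$.

**Theorem 1 (Shared Error of PFL).** *Under Assumptions 1–3, let $\hat u$ minimize the average score. For all client distributions and all $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E_B(\hat u)\le C\log^C(2S)\left(\sqrt{\frac{\log(2|\mathcal U|/\delta)}{mS}}+S^{-\min\{s,4\}/4}\right).$$

*For $S$ below a constant, any body satisfies this bound.*

**Remark 1 (Why four derivatives).** The weights remove bias from functions that are holomorphic at the scale of the prediction noise. Weight decay of order $1/(S\sigma^2)$ keeps that noise below $\sigma$. The detail of the loss at scale $\sigma$ has curvature $\sigma^{s-2}$, and linearizing it costs the product $\sigma^{s-4}/S$. For $s\ge4$ every scale costs at most $1/S$. For $s<4$ this cost meets the smoothing error $\sigma^s$ at $\sigma=S^{-1/4}$.

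**Remark 2 (Comparison between C-PFL and D-PFL).** The only global operation is an average of bounded scores. After $\mathcal O(\log(2mS)/(1-\lambda_W))$ gossip steps, every client knows all averages to within $1/S$. Any minimizer of those estimates satisfies Theorem 1. The topology affects the communication cost and leaves the rate unchanged.

**Remark 3 (Infinite families).** One may run the procedure on an $\varepsilon$-net for the distance $\sup_x\|\Phi_u(x)-\Phi_{u'}(x)\|_{\rm op}$. This adds at most $GB\varepsilon$ to the error.

### 4.2 Lower Bounds for the Shared Error

In this section $q=1$ and $B\ge2$. In every instance below, the optimal heads of all bodies have norm at most $2$.

**Theorem 2 (Limits of Every Procedure).** *For all $m,S\ge1$, each item below gives a loss and a family satisfying Assumptions 1–3. Every procedure, even one with all raw data, has the stated error for some client distributions.*

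*(a) The logistic loss and $2^d$ bodies, $d\ge1$: $\ \mathbb E\mathcal E_B\ge c\min\{1,\sqrt{d/(mS)}\}$.*

*(b) The logistic loss and two bodies: $\ \mathbb E\mathcal E_B\ge c/(S\log(2m))$.*

*(c) For $2\le s\le4$, a convex loss and two bodies: $\ \mathbb E\mathcal E_B\ge cS^{-s/4}/\log^4(2mS)$. This loss depends on $m$ and $S$, but its constants $G,\alpha$ do not.*

**Corollary 1 (Minimax rate).** *Fix $s\ge2$, a sufficiently large $G$ and a sufficiently small $\alpha$. Let $1\le d\le mS$. In the worst case over losses and families satisfying Assumptions 1–3 with $|\mathcal U|\le2^d$, the minimax expected shared error is*

$$\sqrt{d/(mS)}+S^{-\min\{s,4\}/4}$$

*up to factors polylogarithmic in $mS$.*

This follows from Theorem 2 and from integrating the tail bound of Theorem 1.

**Remark 4 (When more clients help).** Up to logarithms, the body is learned as if the heads were known as long as $m\le dS^{\min\{s,4\}/2-1}$. This range is $m\le d$ for $s=2$, and $m\le dS$ for cross-entropy. In the latter case, shared error $\varepsilon$ needs only $\widetilde{\mathcal O}(1/\varepsilon)$ samples per client and $\widetilde{\mathcal O}(d/\varepsilon^2)$ in total.

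**Theorem 3 (Limit of the Standard Objective).** *For the logistic loss, every $m$ and all sufficiently large $S$, there are two bodies and client distributions with the following property. With probability at least $1/2$, for all $\varrho\ge0$ simultaneously, the minimizer of*

$$u\mapsto\frac1m\sum_i\inf_v\Big[\hat f_i(u,v)+\frac\varrho2\|v\|^2\Big]$$

*has shared error at least $c/\sqrt S$.*

## 5 CONCLUSION

With linear heads and a locally strongly convex loss, the shared model can generalize polynomially faster than the standard bounds suggest. Its exponent in the local sample size grows linearly from $1/2$ to $1$ as the smoothness of the loss grows from two to four. The standard objective misses this gain even for the logistic loss.

**Limitation.** The procedure enumerates bodies, and we report no experiments. The logarithmic factors are large, and for cross-entropy $1/\alpha$ grows exponentially with $B$. The heads that evaluate $\hat u$ are not confined to the ball of radius $B$, although for $s>2$ the proof allows a penalty $\lambda\|v\|^2/4$ on them. The bounds no longer determine the exponent when $m$ is exponential in a power of $S$.

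# Supplementary Material

- **Appendix A:** Proof of the upper bound.
- **Appendix B:** Proofs of the lower bounds.

## A UPPER BOUND FOR THE SHARED ERROR

We write $a\lesssim b$ for $a\le C(\log n)^Cb$, where $C$ **does not depend on $C_0$**. We take $C_0$ large and then $n$ large, so any quantity $\lesssim1/K$ is as small as needed. A quantity is *negligible* if it is at most $e^{-c\log^2n}$, and *tiny* if it is at most $e^{-c\log^3n}$.

Complex spaces carry the real inner product $\langle a,b\rangle=\mathrm{Re}\,\bar a^\top b$, and $\|a\|_M^2=\langle a,Ma\rangle$. Put $L=2G$ and $\gamma=\alpha/2$, so that $A=1+8L/\gamma$.

A batch is a Poisson process of points $\xi=(z,c)$ with intensity $\Lambda=n\mathcal D\otimes\nu$. For a functional $F$, let $D_\xi F(\Pi)=F(\Pi+\xi)-F(\Pi)$.

### A.1 Preliminary Lemmas

**Lemma 1 (Weights).** *We have $1\le\nu(\mathbb C)\le2$ and $\int_{c\ne1}|c|\,d\nu=\gamma/(4L)$. If $\psi$ is holomorphic on $|c|<2A$ and $\psi(0)=0$, then $\int\psi\,d\nu=\psi'(0)$.*

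*Proof.* The circle has mass $2/(A(A-1))$. Its contribution to $\int c^r d\nu$ is $0$ for $r=1$ and $-1$ for $r\ge2$. The atom contributes $1$. Now integrate the power series of $\psi$. ∎

**Lemma 2 (Nearby Zeros).** *Let $\mathcal A$ be continuous on the ball $\|w'-w\|_M\le R$, and suppose that $\langle\mathcal A(w')-\mathcal A(w),w'-w\rangle\ge\kappa\|w'-w\|_M^2$ there. If $\|\mathcal A(w)\|_{M^{-1}}\le\kappa R$, then $\mathcal A$ has a zero in the ball.*

*Proof.* On the boundary, $\langle\mathcal A(w'),w'-w\rangle\ge0$. Apply Brouwer's theorem. ∎

We use two standard identities (Last & Penrose, 2017, Theorems 4.1 and 20.2). The Mecke formula is

$$\mathbb E\sum_{\xi\in\Pi}F(\xi,\Pi)=\int\mathbb EF(\xi,\Pi+\xi)\,\Lambda(d\xi).$$

For bounded functionals, the covariance identity is

$$\mathbb E[FF']-\mathbb EF\,\mathbb EF'=\int_0^1\mathbb E\int D_\xi F(\Pi)\,D_\xi F'(\Pi_t)\,\Lambda(d\xi)\,dt. \tag{2}$$

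Here $\Pi_t$ keeps each point of $\Pi$ with probability $t$ and adds an independent process of intensity $(1-t)\Lambda$. It has the same law as $\Pi$. Identity (2) extends bilinearly to complex vectors.

**Lemma 3 (Concentration and Multiplicativity).** *Let $F,F'$ be bounded by a fixed power of $n$. Each hypothesis below need only hold outside an event of tiny probability.*

*(a) If $F$ is real, $\sup_\xi|D_\xi F|\lesssim1/K$ and $\int(D_\xi F)^2d\Lambda\lesssim1/K$, then $\mathbb P(|F-\mathbb EF|\ge1/20)$ is tiny.*

*(b) Suppose that for every $z$, both $D_{(z,c)}F$ and $D_{(z,c)}F'$ are holomorphic on $|c|<2A$ and vanish at $c=0$. Then $\mathbb E[F^\top F']-(\mathbb EF)^\top\mathbb EF'$ is tiny.*

*Proof.* (a) Assume $\mathbb EF=0$. Let $r=1/20$, $\theta=\log^3n$ and $\varphi=\min\{1,e^{\theta(F-r)}\}$. When $\theta|D_\xi F|\le1$, we have $|D_\xi\varphi|\le2\theta\varphi|D_\xi F|$. Apply (2) to the pair $(\varphi,F)$ and use Cauchy–Schwarz in $\xi$. This gives $\mathbb E[F\varphi]\le\frac r2\mathbb E\varphi+\text{tiny}$. Pointwise,

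$$(F-r/2)\varphi\ge\tfrac r2\mathbf 1\{F\ge r\}-e^{-\theta r/2}.$$

Hence $\mathbb P(F\ge r)$ is tiny. The same holds for $-F$.

(b) When the hypothesis holds at both $\Pi$ and $\Pi_t$, the integrand of (2) vanishes to second order at $c=0$. Its $\nu$-integral is then zero by Lemma 1. ∎

### A.2 Stability of Weighted Systems

We first treat (1) in a normalized form. Let $Q\lesssim1$ and $\tau_1,\dots,\tau_Q\in(0,1]$. On $\mathbb C^Q$ define

$$|a|_\tau=\max_p\frac{\max\{|\mathrm{Re}\,a_p|,|\mathrm{Im}\,a_p|\}}{\tau_p}.$$

For each $z$, let $\Psi_z$ be a real matrix with rows $\psi_{z,1},\dots,\psi_{z,Q}$. Let $g_z:\mathbb C^Q\to\mathbb C^Q$ and $\Theta_z:\mathbb C^Q\to\mathbb C$ be entire, and write $g_z'$ for the Jacobian. Let $H$ be real symmetric with $\|H\|\le1$. Assume:

- **(H1)** $\|\psi_{z,p}\|^2\le n\tau_p^2/K$.
- **(H2)** On a convex set $\mathcal R$, we have $\|a\|,\|g_z\|,|\Theta_z|,\|\nabla\Theta_z\|\lesssim1$. Also $\|g_z'\|\le L$ and $\langle g_z'b,b\rangle\ge\gamma\|b\|^2$ for all $b$.
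- **(H3)** $w^*+\mathbb E\Psi_z^\top g_z(\Psi_zw^*)=0$, and $\mathcal R$ contains every box $\{|a-\Psi_zw^*|_\tau\le2\}$.

Define

$$\mathcal A_\Pi(w)=w+\frac1n\sum_\Pi c\,\Psi_z^\top g_z(\Psi_zw),\qquad T_\Pi(w)=\frac1n\sum_\Pi c\,\Theta_z(\Psi_zw)+w^\top Hw,$$

and $T^*=\mathbb E\Theta_z(\Psi_zw^*)+w^{*\top}Hw^*$. Admissibility and failure are defined as for (1). Let $\hat w$ be the admissible zero of $\mathcal A_\Pi$, and let $\hat T=T_\Pi(\hat w)$. Both are set to zero on failure.

**Proposition 1 (Nearly Unbiased Value).** *We have $|\hat T|\lesssim1$, and $|\mathbb E\hat T-T^*|$ is negligible. Each of the following events has negligible probability:*

1. *failure;*
2. *$|\Psi_z(\hat w-w^*)|_\tau>1$ at some point of $\Pi$;*
3. *$|\langle b,\hat w-w^*\rangle|>1$, for a fixed $b$ with $\|b\|^2\le n/K$;*
4. *$|\hat T-T^*|>K/\sqrt n$.*

*Proof.* Taking the inner product of each equation with its solution gives $\|\hat w\|,\|w^*\|\lesssim1$. Hence $|\hat T|,|T^*|\lesssim1$.

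**Step 1: reduction to finite support.** Draw a pool of $N_0=\lceil e^{\log^2n}\rceil$ independent samples from $\mathcal D$. Replace $\mathcal D$ by the uniform law on the pool. By Chebyshev's inequality, this changes the expectations in (H3) and in $T^*$ negligibly, outside an event of negligible probability.

The population operator of the pool is $1$-strongly monotone on the ball of radius $n^{-1/2}$ around $w^*$. By Lemma 2 it has a zero at negligible distance from $w^*$. A batch from the pool can be coupled to equal a batch from $\mathcal D$ unless some index is drawn twice. That event has probability $\mathcal O(n^2/N_0)$.

It therefore suffices to treat a law with at most $N_0$ atoms. We must use boxes of radius $3/2$ in (H3), and prove items 2–4 with their thresholds halved. Put

$$\mathsf N(e)=\max_{z\in\operatorname{supp}\mathcal D}|\Psi_ze|_\tau\le\sqrt{n/K}\,\|e\|,\qquad \mathcal C=\{w:\mathsf N(w-w^*)\le1\}.$$

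Then $\mathsf N(e)=\max_{b\in\mathcal W}\langle b,e\rangle$, where $\mathcal W$ consists of the vectors $\pm\psi_{z,p}/\tau_p$ and $\pm\mathrm i\psi_{z,p}/\tau_p$. There are at most $4QN_0$ of them, each with $\|b\|^2\le n/K$.

**Step 2: monotonicity.** Let $\Sigma=\mathbb E\Psi_z^\top\Psi_z$ and $M=I+\Sigma$. Put

$$\Sigma_1=\frac1n\sum_{c=1}\Psi_z^\top\Psi_z,\qquad \Sigma_\circ=\frac1n\sum_{c\ne1}|c|\,\Psi_z^\top\Psi_z.$$

Call $\Pi$ *typical* if

$$|\Pi|\le8n,\qquad I+\gamma\Sigma_1-L\Sigma_\circ\succeq\tfrac\gamma2M,\qquad \Sigma_1+\Sigma_\circ\preceq2M.$$

Call it *tame* if these conditions hold with $9n$, $\gamma/4$ and $3$.

By Lemma 1, $\mathbb E\Sigma_1=\Sigma$ and $\mathbb E\Sigma_\circ=\frac{\gamma}{4L}\Sigma$. After conjugation by $M^{-1/2}$, the summands have norm $\lesssim1/K$ and total variance $\lesssim1/K$. They act on a space of dimension at most $QN_0$.

The matrix Bernstein inequality (Tropp, 2012) bounds the probability of a deviation $\varepsilon$ by $2\dim\cdot\exp(-\varepsilon^2/(2\mathsf v+2R\varepsilon/3))$. Here $\mathsf v$ is the variance and $R$ bounds the centered summands. It extends to Poisson sums by the binomial limit. So $\Pi$ is typical except with tiny probability. Adding one point with $|c|<2A$ to a typical batch gives a tame one.

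For $\mu\ge0$, let $\mathcal A^\mu_\Pi(w)=\mathcal A_\Pi(w)+\mu(w-w^*)$. All estimates below are uniform in $\mu$. For tame $\Pi$ and $w,w'\in\mathcal C$, (H2) gives

$$\langle\mathcal A_\Pi^\mu(w)-\mathcal A_\Pi^\mu(w'),w-w'\rangle\ge\tfrac\gamma4\|w-w'\|_M^2+\mu\|w-w'\|^2. \tag{3}$$

The same inequality holds on the convex set of admissible vectors, so an admissible zero is unique.

Call $\Pi$ *solvable* if it is tame and $\mathcal A^\mu_\Pi$ has a zero with $\mathsf N(w-w^*)<1$. Let $w(\Pi)$ be this zero, and put $w(\Pi)=w^*$ otherwise. Write $e=w(\Pi)-w^*$. Taking the inner product of the equation with $e$ gives $\|e\|^2\lesssim1+\|e\|$, so $\|e\|\lesssim1$. Call $\Pi$ *good* if it is typical and solvable with $\mathsf N(e)\le0.9$.

**Step 3: two stability bounds.** Let $\Pi$ be good and let $\xi=(z,c)$ with $|c|<2A$. The residual $\mathcal A^\mu_{\Pi+\xi}(w(\Pi))$ has norm $\lesssim(nK)^{-1/2}$. By (3) and Lemma 2, $\Pi+\xi$ is solvable, and $\Delta_\xi=D_\xi w$ satisfies

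$$\|\Delta_\xi\|_M^2\lesssim\frac1{nK},\qquad \mathsf N(\Delta_\xi)\lesssim\frac1K. \tag{4}$$

By uniqueness and the holomorphic implicit function theorem, $\Delta_\xi$ is holomorphic in $c$ and vanishes at $c=0$.

We next prove the directional bound

$$\int\langle b,\Delta_\xi\rangle^2\,\Lambda(d\xi)\lesssim\frac{\|b\|_{M^{-1}}^2}{n}\qquad\text{for all }b. \tag{5}$$

Let $X<\infty$ be the least number such that the left side is always at most $X\|b\|_{M^{-1}}^2/n$. Then $\int|\Psi_{z'}\Delta_\xi|_\tau^2\,d\Lambda\le2QX/K$ for each $z'$ in the support.

Index the points of $\Pi$ by $l$. For numbers $\beta_l\ge0$, put

$$R_\xi(\beta)=\frac1n\sum_l|c_l|\,\beta_l\,\|\Psi_l\Delta_\xi\|\,|\Psi_l\Delta_\xi|_\tau.$$

Apply Cauchy–Schwarz in $l$, and use $\frac1n\sum_l|c_l|\|\Psi_l\Delta_\xi\|^2\le2\|\Delta_\xi\|_M^2$. With (4), this gives

$$\int R_\xi(\beta)^2d\Lambda\lesssim\frac{X}{nK^2}\cdot\frac1n\sum_l|c_l|\beta_l^2. \tag{6}$$

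Cauchy's estimate applies to $g_z'$ and $\nabla\Theta_z$ on the boxes of radius $3/2$. Inside the boxes of radius $1$, the first-order Taylor remainders of $g_z$ and $\Theta_z$ for an increment $a$ are therefore $\lesssim\|a\|\,|a|_\tau$.

Let $\mathcal J$ be the Jacobian of $\mathcal A_\Pi^\mu$ at $w(\Pi)$, and let $h$ solve $\mathcal J^*h=b$. By (3), $\|h\|_M\le\frac4\gamma\|b\|_{M^{-1}}$. Expanding the equation for $\Pi+\xi$ around $w(\Pi)$ gives

$$|\langle b,\Delta_\xi\rangle|=|\langle h,\mathcal J\Delta_\xi\rangle|\lesssim\frac{\|\Psi_zh\|}{n}+R_\xi\big((\|\Psi_lh\|)_l\big).$$

Square and integrate. The first term contributes at most $2\|h\|_M^2/n$, and (6) controls the second. Thus $X\lesssim1+X/K^2$, which proves (5).

**Step 4: the mean.** In this step assume that $\Pi$ is good except with tiny probability. Write $w=w(\Pi)$ and $\bar w=\mathbb Ew\in\mathcal C$. The Mecke formula, holomorphy in $c$ and Lemma 1 give

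$$\mathbb E\,\frac1n\sum_\Pi c\,\Psi_z^\top g_z(\Psi_zw)=\mathbb E_z\mathbb E_\Pi\,\Psi_z^\top g_z(\Psi_zw)+\text{tiny}, \tag{7}$$

where $z$ is independent of $\Pi$ on the right.

Fix $z$, and put $a=\Psi_zw$ and $\bar a=\Psi_z\bar w$. Then $g_z(a)-g_z(\bar a)=\Gamma(a)(a-\bar a)$, where $\Gamma(a)=\int_0^1g_z'(\bar a+t(a-\bar a))dt$ is holomorphic and bounded. Lemma 3(b) yields

$$\mathbb E_\Pi\,g_z(\Psi_zw)=g_z(\Psi_z\bar w)+\text{tiny}. \tag{8}$$

The vector $\mathcal A^\mu_\Pi(w)$ vanishes on solvable batches. Otherwise it equals $\mathcal A_\Pi(w^*)$, whose norm is $\lesssim1+|\Pi|$. So its expectation is tiny. By (7) and (8), the vector

$$\bar w+\mathbb E\Psi_z^\top g_z(\Psi_z\bar w)+\mu(\bar w-w^*)$$

is tiny. This operator is $1$-strongly monotone on $\mathcal C$ and vanishes at $w^*$. Hence $\|\bar w-w^*\|$ is tiny.

Now let $\|b\|^2\le n/K$. By (4), (5) and Lemma 3(a), $|\langle b,e\rangle|\le0.1$ except with tiny probability. A union bound over $\mathcal W$ gives $\mathsf N(e)\le0.1$ except with tiny probability.

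**Step 5: removing the assumption.** Let $\theta_0=10\log(4QN_0)\lesssim1$. For solvable $\Pi$ define

$$Z=\min\Big\{0.8,\ \theta_0^{-1}\log\sum_{b\in\mathcal W}\exp(\theta_0\langle b,e\rangle)\Big\},$$

and put $Z=0.8$ otherwise. The soft maximum lies between $\mathsf N(e)$ and $\mathsf N(e)+0.1$.

Suppose $\Pi$ is good, and let $\pi_b$ be the softmax weights at $e$. By (4), these weights change by a factor at most $2$ between $e$ and $e+\Delta_\xi$. So $|D_\xi Z|\le2\sum_b\pi_b|\langle b,\Delta_\xi\rangle|$. Bounds (4) and (5) then give the hypotheses of Lemma 3(a).

Suppose $\Pi$ is typical but not good. Then $Z(\Pi)=0.8$. Also $Z(\Pi+\xi)=0.8$, since otherwise removing $\xi$ and applying Lemma 2 would show that $\Pi$ is good. So $D_\xi Z=0$.

Lemma 3(a) therefore applies to $Z$ for every $\mu$. If $\mathbb EZ\le0.6$, then $\Pi$ is good except with tiny probability, and Step 4 gives $\mathbb EZ<0.4$. Thus $\mathbb EZ$ never lies in $[0.4,0.6]$.

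For each tame batch, $Z$ is continuous in $\mu$. Where the batch is solvable, this follows from the implicit function theorem. Elsewhere $Z$ is locally constant, since a limit of zeros with $\mathsf N(e)\le0.8$ would be a zero. By (3) and Lemma 2, $e\to0$ as $\mu\to\infty$, and the batch is solvable for large $\mu$.

So $\mathbb EZ$ is continuous in $\mu$ and below $0.4$ for large $\mu$. It is therefore below $0.4$ at $\mu=0$. Step 4 now proves items 1–3.

**Step 6: the value.** Take $\mu=0$. Let $T'=T_\Pi(w(\Pi))$ on solvable batches, and $T'=0$ otherwise. It equals $\hat T$ on good batches.

The proofs of (7) and (8) apply equally to $\Theta_z$, and Lemma 3(b) applies to $w^\top Hw$. So $|\mathbb ET'-T^*|$ is tiny.

For good $\Pi$, let $b=\nabla T_\Pi(w(\Pi))$. Cauchy–Schwarz and typicality give $\|b\|_{M^{-1}}\lesssim1$. Taylor expansion gives

$$|D_\xi T'|\lesssim\frac1n+|b^\top\Delta_\xi|+\|\Delta_\xi\|^2+R_\xi(1).$$

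By (4)–(6), $|D_\xi T'|\lesssim n^{-1/2}$ and $\int|D_\xi T'|^2d\Lambda\lesssim1/n$. Lemma 3(a), applied to the real and imaginary parts of $\sqrt n\,T'/K$, proves item 4. ∎

### A.3 The Multiscale Score

Fix a client and a body, with risk $f(v)$. Put

$$V^+=\min_{\|v\|\le B}f(v),\qquad V^-=\inf_v\Big[f(v)+\frac\lambda4\|v\|^2\Big],\qquad p=\frac\lambda K.$$

**Lemma 4 (Smoothing).** *We have $|\ell_0-\ell|\le C\sigma_0^s$ on $\mathbb R^q$. For $r=0,1,2$ and $\|\mathrm{Im}\,a\|_\infty\le2\sigma_j$, we have $\|\nabla^r\rho_j(a)\|\le C\sigma_j^{s-r}$. Each $g_j$ is bounded by $C$ at all real arguments. The pair $g=(g_j)_j$, $\Theta$ satisfies (H2) on the set $\mathcal R$ of Section 4.1.*

*Proof.* Let $\mathcal T$ be the Taylor polynomial of $\ell$ at $\mathrm{Re}\,a$, of degree $\lceil s\rceil-1\le3$. The smoothing kernel has vanishing moments of orders one to three, so it reproduces $\mathcal T$.

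The Taylor remainder at a real point $a'$ is at most $C\|a'-\mathrm{Re}\,a\|^s$. The $r$-th derivative of the kernel at $a-a'$ is at most

$$C\sigma_j^{-q-r}\exp\big(-\|a'-\mathrm{Re}\,a\|^2/(8\sigma_j^2)\big).$$

Integrating gives $\|\nabla^r\ell_j(a)-\nabla^r\mathcal T(a)\|\le C\sigma_j^{s-r}$. This proves the first two claims. Summing geometric series gives the bounds on $g$, $\Theta$ and $\nabla\Theta$.

The diagonal blocks of $g'$ differ from $\nabla^2\ell(\mathrm{Re}\,a_j)$ by at most $C(\sigma_j+\sigma_j^{s-2})$. The other blocks have total squared Frobenius norm at most

$$C\sum_l(J-l)\sigma_l^{2(s-2)}\le C\sigma_J^{2(s-2)}.$$

Both errors tend to zero as $n$ grows. Assumptions 2 and 3 now give the Jacobian bounds in (H2). ∎

For a set $E$ of inputs, let $\Phi_E=\Phi\mathbf 1_{E^c}$. Let $\mathrm{Pop}(t,E)$ denote the population system

$$(\lambda_j+t)v_j+\mathbb E\,\Phi_E^\top g_j(\Phi_E\mathbf v,y)=0,\qquad0\le j\le J.$$

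Call a real solution *bounded* if $\mathrm{ht}(\mathbf v,x)\le B+0.7$ for all $x\notin E$.

Proposition 1 applies at every bounded solution. Take $w_j=\sqrt{\lambda_j+t}\,v_j$, and let $\Psi_z$ be block diagonal with blocks $\Phi_E(x)/\sqrt{\lambda_j+t}$. Use the radius $\sigma_j$ in block $j$. Then (H1) follows from the definition of $\lambda_j$, and the boxes of (H3) lie in $\mathcal R$. Choose $H$ so that $w^\top Hw=\frac\lambda2v_J^\top v_J$. The target value is

$$T^*=\mathbb E\,\Theta(\Phi_E\mathbf v,y)+\tfrac\lambda2\|v_J\|^2.$$

**Lemma 5 (Value of a Bounded Solution).** *Let $\mathbf v$ be a bounded solution of $\mathrm{Pop}(t,E)$, with $t\ge\lambda$ and $\mathcal D(E)\le2p$. If $t=\lambda$ or $\max_j\|v_j\|\ge B$, then*

$$V^--C\lambda\le T^*\le V^++C\lambda.$$

*Proof.* Work on the convex set of real $v$ with $\|\Phi_E(x)v\|\le B+1$ for all $x$. With $a=\Phi_Ev$ and $a_l=\Phi_Ev_l$, define

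$$F_j(v)=\mathbb E\Big[\ell_j(a)+\sum_{l<j}\big(\rho_l(a_l)+\nabla\rho_l(a_l)^\top(a-a_l)\big)\Big],\qquad P_j(v)=F_j(v)+\frac t2\|v\|^2.$$

Thus $T^*=F_J(v_J)+\frac\lambda2\|v_J\|^2$. The population equations say that $v_j$ minimizes $P_j+\frac{\lambda_j}2\|\cdot\|^2$. Call the minimum $M_j$.

The functions $P_j$ and $P_{j+1}$ have the same value and gradient at $v_j$. So $v_j$ also minimizes $P_{j+1}+\frac{\lambda_j}2\|\cdot\|^2$. Since $\lambda_{j+1}<\lambda_j$, we get $M_{j+1}\le M_j$ and $\|v_{j+1}\|\ge\|v_j\|$.

Let $\kappa_j=C\sigma_j^{s-2}$ bound $\|\nabla^2\rho_j\|$. Taylor's theorem for $\rho_j$ and strong convexity of $\ell_j$ give

$$|P_j(v)-P_{j+1}(v)|\le\frac{\kappa_j}2\mathbb E\|a-a_j\|^2\le\frac{\kappa_j}\gamma\Big(P_j(v)-M_J+\frac{\lambda_j}2\|v\|^2\Big). \tag{9}$$

For large $n$ we have $\sum_j\kappa_j/\gamma\le1/2$, and

$$\sum_j\frac{\kappa_j\lambda_j}{\gamma}\le\frac{CK}n\sum_j\sigma_j^{s-4}\le C(J+1)Kn^{-s/4}\le\frac\lambda8.$$

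Let $\Delta=\max_j|P_j(v)-P_J(v)|$. Summing (9) gives

$$\Delta\le\tfrac12\big(\Delta+(P_J(v)-M_J)_+\big)+\tfrac\lambda{16}\|v\|^2.$$

Therefore

$$|P_0(v)-P_J(v)|\le(P_J(v)-M_J)_++\tfrac\lambda8\|v\|^2. \tag{10}$$

Lemma 4 and the Lipschitz bound also give

$$|F_0(v)-f(v)|\le C\sigma_0^s+2Gp\|v\|\le C\lambda+\tfrac\lambda8\|v\|^2. \tag{11}$$

At $v=v_J$ the positive part in (10) vanishes. So $T^*\ge f(v_J)+\frac\lambda4\|v_J\|^2-C\lambda$, which is the lower bound.

Now let $\|v\|\le B$. Since $\lambda_J\le\lambda$, (10) gives

$$P_0(v)\ge\min\{P_J(v),M_J\}-\tfrac\lambda8B^2\ge M_J-\lambda B^2\ge P_J(v_J)-\lambda B^2.$$

Rearranging,

$$T^*\le F_0(v)+\tfrac{t-\lambda}2\big(B^2-\|v_J\|^2\big)+\tfrac32\lambda B^2.$$

The middle term is at most zero by hypothesis, because $v_J$ has the largest norm. Apply (11) and minimize over $v$. ∎

**Lemma 6 (Moving a Population Solution).** *Let a real $\mathbf v$ solve $\mathrm{Pop}(t,E)$. Let $t,t'\ge\lambda$, $|t-t'|\le n^{-2}$ and $\mathcal D(E\triangle E')\le3p$. Suppose that $\mathrm{ht}(\mathbf v,x)\le B+0.6$ off $E'$. Then $\mathrm{Pop}(t',E')$ has a bounded solution within distance $0.1$ of $\mathbf v$.*

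*Proof.* Since each $g_j$ is bounded at real arguments, $\|\mathbf v\|\lesssim1/\lambda$. The residual of $\mathbf v$ in the new system is then $\lesssim p+n^{-2}/\lambda\lesssim\lambda/K$. The new operator is $\lambda$-strongly monotone on the real ball of radius $0.1$ around $\mathbf v$. Apply Lemma 2. ∎

**Lemma 7 (The Unclipped Score).** *Let $\mathcal I=[V^--C\lambda,V^++C\lambda]$, an interval containing $V^+$. There is a function $\bar Y\in\mathcal I$ of the first batch such that*

$$|Y|,|\bar Y|\lesssim1,\qquad|\mathbb E(Y-\bar Y)|\lesssim n^{-2},\qquad\mathbb P\big(|Y-\bar Y|>K/\sqrt n\big)\lesssim n^{-2}.$$

*Proof.* **A deterministic path.** Let $E_0=\emptyset$. By Lemma 2, $\mathrm{Pop}(t_0,E_0)$ has a real solution $\mathbf v^0$ of norm at most $0.1$. Given $\mathbf v^r$, put

$$E_{r+1}=E_r\cup\{x:\mathrm{ht}(\mathbf v^r,x)>B+0.3\}.$$

If $r=\bar r$ or $\mathcal D(E_{r+1})>p$, stop and set $r^*=r$. Otherwise Lemma 6 gives a solution $\mathbf v^{r+1}$ of $\mathrm{Pop}(t_{r+1},E_{r+1})$. For all $r\le r^*$, we have $\mathcal D(E_r)\le p$ and $\mathrm{ht}(\mathbf v^r,\cdot)\le B+0.4$ off $E_r$.

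**The first batch.** Apply Proposition 1 at each $\mathbf v^r$. Let $\hat{\mathbf v}^r$ solve (1) with features $\Phi_{E_r}$ and $t=t_r$. Define

$$O_r=\{x:|\mathrm{ht}(\hat{\mathbf v}^r,x)-\mathrm{ht}(\mathbf v^r,x)|>0.1\},$$

where $\mathrm{ht}$ always uses the original features $\Phi$. Outside an event of negligible probability, the following statements hold for all $r\le r^*$.

- The solve does not fail, by item 1.
- No point of $\Pi$ lies in $O_r\setminus E_r$, by item 2.
- $\mathcal D(O_r)\le n^{-3}$. This follows from item 3, applied to the rescaled rows of $\Phi(x)$ for each fixed $x$, and from Markov's inequality.
- If $r^*<\bar r$, some point of $\Pi$ lies in $E_{r^*+1}$. This uses $np\ge K$.

Fix such a batch. Suppose that line 2 of Algorithm 1 reaches an index $r\le r^*$ and that no point of $\Pi$ lies in $E_r$. Then it computes $\hat{\mathbf v}^r$. If it does not stop there, no point of $\Pi$ lies in $E_{r+1}$. By induction it stops at some $\hat r\le r^*$. If $\hat r<\bar r$, then $\max_j\|v_j^{\hat r}\|>B+0.1$.

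**The second batch.** Put $E'=\hat E\cup O_{\hat r}$. Since $\hat E\subset E_{\hat r}\cup O_{\hat r}$, we have $\mathcal D(E')\le2p$. Off $E'$ we have $\mathrm{ht}(\mathbf v^{\hat r},\cdot)\le B+0.6$.

Lemma 6 gives a bounded solution of $\mathrm{Pop}(\hat t,E')$, and this solution meets the hypothesis of Lemma 5. Let $\bar Y$ be its value $T^*$.

The independent batch $\Pi'$ misses $O_{\hat r}$ with probability at least $1-2n^{-2}$. In that case, removing the features on $\hat E$ or on $E'$ gives the same system. Proposition 1 then gives the stated bounds conditionally on $\Pi$. On the exceptional first batches, set $\bar Y=V^+$. ∎

**Main Proof for Theorem 1.** The zero head shows that $\mathcal E_B\le GB$, so we may assume that $S$ is large.

Fix a client and a body. Over the ball of radius $B$, ERM with penalty $\|v\|^2/\sqrt S$ is $C/\sqrt S$-uniformly stable (Shalev-Shwartz et al., 2010). This gives $0\le V^+-\mathbb E\hat V\le C/\sqrt S$. By McDiarmid's inequality, $\hat V-V^+$ has sub-Gaussian norm at most $C/\sqrt S$. Averaging over clients and taking a union bound over bodies proves the case $s=2$.

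Let $2<s\le4$, and let $Y^{\rm c}$ be the clipped score. Define

$$W=(Y-\bar Y)\mathbf 1\{|Y-\bar Y|\le K/\sqrt n\},\qquad \epsilon=Y^{\rm c}-\mathrm{proj}_{\mathcal I}(Y^{\rm c}-W).$$

Thus $Y^{\rm c}-\epsilon\in\mathcal I$. Since $V^+\in\mathcal I$, we have $|\epsilon|\le|\hat V-V^+|+3\omega$. So $\epsilon$ is bounded by $C$ and has sub-Gaussian norm at most $C\omega$.

Except with probability $\lesssim n^{-2}$, both $|Y-\bar Y|$ and $|\hat V-V^+|$ are at most $K/\sqrt n$. On this event $Y^{\rm c}=\max\{Y,\hat V-\omega\}$. Then $Y^{\rm c}-W$ lies between $\bar Y$ and $\max\{\bar Y,V^+\}$, so $\epsilon=W$. With Lemma 7, this gives $|\mathbb E\epsilon|\lesssim n^{-2}$.

For each body, the errors $\epsilon_i(u)$ of different clients are independent. With probability at least $1-\delta$, all bodies therefore satisfy

$$\Big|\frac1m\sum_i\epsilon_i(u)\Big|\le\eta:=\lambda+C\omega\sqrt{\frac{\log(2|\mathcal U|/\delta)}m}.$$

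Since $\hat u$ minimizes the average score,

$$\frac1m\sum_iV_i^-(\hat u)\le\min_u\frac1m\sum_iV_i^+(u)+2C\lambda+2\eta.$$

Finally, $\inf_vf_i(\hat u,v)\le V_i^-(\hat u)$. Substituting the values of $\lambda$ and $\omega$ completes the proof. ∎

## B LOWER BOUNDS FOR THE SHARED ERROR

The logistic loss is $\ell(a,y)=\log(1+e^{-ya})$ with $y=\pm1$.

**Main Proof for Theorem 2(a).** All clients have the same distribution, indexed by $\theta\in\{\pm1\}^d$. With probability $1/2$ the sample is $(x,y)=(0,1)$. Otherwise $x$ is uniform on $[d]$, and $y=\theta_x$ with probability $\frac12+\beta$, where $\beta\le1/4$.

For $u\in\{\pm1\}^d$, put $\Phi_u(0)=1$ and $\Phi_u(x)=u_x$ for $x\in[d]$. If $u$ and $\theta$ differ in $\mathsf h$ coordinates, then

$$\pi:=\mathbb P(y\Phi_u(x)=1)=\tfrac34+\tfrac\beta2-\beta\mathsf h/d\in[\tfrac58,\tfrac78].$$

The optimal head is $\log\frac\pi{1-\pi}\in(0,2)$, and its risk is the binary entropy of $\pi$. Hence $\mathcal E_B(u)\ge\log(5/3)\,\beta\mathsf h/d$.

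For neighboring $\theta$, the laws of the data have Kullback–Leibler divergence at most $CmS\beta^2/d$. Take $\beta=c\min\{1,\sqrt{d/(mS)}\}$. Assouad's lemma gives $\mathbb E\mathsf h\ge d/4$ for some $\theta$. ∎

**Main Proof for Theorem 2(b).** For $m$ below a constant, use part (a) with $d=1$. Otherwise put $D=\min\{S,\lceil\log_2(8m)\rceil\}$ and $a=1/(500SD)$.

The bodies are $\Phi_u(x)=\mathbf 1\{x=u\}$ for $u=1,2$. A client has parameters $t_1,t_2\in[2,2+20D^2]$. It gives mass $a(t_u\pm1)$ to $(u,\pm1)$, and the remaining mass to $(0,1)$. For body $u$ the optimal head lies in $(0,\log3]$, and the optimal risk is $\log2-a\,\Xi(t_u)$, where

$$\Xi(t)=(t+1)\log(1+1/t)+(t-1)\log(1-1/t).$$

This function is positive and decreasing, with $\Xi(2)<0.53$ and $\Xi(2)-\Xi(4)>0.27$.

No polynomial of degree at most $D$ approximates $\Xi$ to within $0.05$ on the interval. Such a polynomial would be bounded by $0.58$, so Markov's polynomial inequality would bound its derivative by $0.058$. It could then not fall by $0.17$ between $2$ and $4$.

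By Hahn–Banach duality, there are two laws $\pi_\pm$ on the interval with equal moments up to order $D$ and $\mathbb E_+\Xi-\mathbb E_-\Xi\ge0.1$. In world $\pm$, draw $t_1\sim\pi_\pm$ independently for each client. Fix $t_2$ so that $\Xi(t_2)$ is the midpoint of the two means.

The law of one sample is $P_0+a(t_1-2)P_1$, where $P_0$ is a probability measure and $\|P_1\|_1=4$. In its $S$-th tensor power, the terms of degree at most $D$ have the same mean in both worlds. So the total variation distance for one client is at most

$$\sum_{r>D}\binom Sr(80aD^2)^r\le\sum_{r>D}(80e/500)^r\le2^{-D}.$$

It is zero if $D=S$. For all clients together it is at most $1/8$.

Body 1 is better on average in world $+$, and body 2 in world $-$. Every procedure chooses the other body with probability at least $7/16$ in one of the worlds. For large $m$, Chebyshev's inequality shows that this choice costs at least $a/40$, except with probability $1/8$. Thus $\mathbb E\mathcal E_B\ge ca$ under the prior, and hence for some fixed clients. ∎

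**Main Proof for Theorem 2(c).** Put

$$k=\lceil2\sqrt S\rceil,\qquad D=\lceil\log_2(4mk)\rceil,\qquad h=\frac1{(D+1)\sqrt k}.$$

Let $\psi$ be smooth and convex, with bounded derivatives of each positive order, and equal to $a^2/2$ on $[-B-1,B+1]$. Let $\chi$ be a smooth function supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For labels $(y,b)\in\{\pm1\}^2$, define

$$\ell(a,(y,b))=\psi(a)-ya+\epsilon_0\,b\,h^s\chi(a)\sin(\pi a/h).$$

The last term has Hölder norm of order $s$ at most $C\epsilon_0$, uniformly in $h\le1$. Its second derivative is also at most $C\epsilon_0$. For a small constant $\epsilon_0$, the loss is therefore convex and satisfies Assumptions 2 and 3 with $\alpha=1/2$.

The input $(l,b)$ is uniform on $[k]\times\{\pm1\}$, and the second label coordinate repeats $b$. The first satisfies

$$\mathbb E[y\mid l,b]=\theta_l=(r_l+\tfrac12)h\le k^{-1/2}.$$

The integers $r_l$ are independent across coordinates and clients. Their law is Binomial$(D,1/2)$, conditioned to be even in one world and odd in the other. A $D$-th finite difference annihilates polynomials of degree below $D$. So the two laws of $\theta_l$ have the same moments of order below $D$.

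For $u=\pm1$, let $\Phi_u(l,b)=\mathbf 1\{b=u\}e_l^\top$. Since $\cos(\pi\theta_l/h)=0$, the optimal head of either body is $v=\theta$, which has norm at most $1$. Its risk is

$$\frac1{2k}\sum_l\Big[-\frac{\theta_l^2}2+u\,\epsilon_0h^s(-1)^{r_l}\Big].$$

The two worlds thus prefer opposite bodies, and the wrong choice costs exactly $\epsilon_0h^s$.

Condition on the inputs, and consider one coordinate $l$ of one client, observed $N$ times. Its labels have density $\mathbb E\prod_{j\le N}(1+\theta_ly_j)$ with respect to uniform signs. By Parseval's identity, the squared $L^2$ distance between the two densities is at most $\sum_{r\ge D}\binom Nrk^{-r}$.

Since $\mathbb E\binom Nr\le(S/k)^r$, the expected total variation distance is at most

$$\Big(\sum_{r\ge D}(S/k^2)^r\Big)^{1/2}\le2^{1-D}.$$

Summing over the $mk$ coordinates bounds the distance between the worlds by $1/2$. Every procedure therefore errs with probability at least $1/4$ in one of them. Finally, $h^s\ge cS^{-s/4}/\log^4(2mS)$. ∎

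**Main Proof for Theorem 3.** Let $\varepsilon=S^{-1/4}/2$ and $k=5mS^2$. For all clients, the input $(l,b)$ is uniform on $[k]\times\{\pm1\}$, and $y=b$ with probability $1/(1+e^{-\varepsilon})$.

Body 1 is $\Phi_1(l,b)=\varepsilon b\,e_1^\top$. Its optimal head is $e_1$, with risk at most $\log2-c\varepsilon^2$. Body 2 is $\Phi_2(l,b)=e_l^\top$. Its optimal head is $0$, with risk $\log2$. So body 2 has shared error at least $c/\sqrt S$.

Define the *gain* of a body on a client as $\log2$ minus its optimal penalized empirical risk. With probability at least $0.9$, no client sees any value of $l$ twice. Body 2 can then set $v_l=ay$ on each observed coordinate. Since $\log(1+e^{-a})\le\log2-a/2+a^2/8$, its gain on every client is at least

$$\max_a\Big[\frac a2-\Big(\frac18+\frac{\varrho S}2\Big)a^2\Big]=\frac1{2+8\varrho S}.$$

Let $\hat\mu_i$ be client $i$'s empirical mean of $yb$. The gain of body 1 is at most its unpenalized gain, which is at most $\hat\mu_i^2$. For $\varrho>0$, the tangent at $v=0$ also bounds it by $\varepsilon^2\hat\mu_i^2/(8\varrho)$.

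For large $S$, $\mathbb E\hat\mu_i^2\le\varepsilon^2/4+1/S\le\varepsilon^2/2$. By Markov's inequality, the average of the $\hat\mu_i^2$ is at most $2\varepsilon^2$ with probability at least $3/4$. On this event, the average gain of body 1 is at most

$$\min\Big\{2\varepsilon^2,\frac1{64\varrho S}\Big\}<\frac1{2+8\varrho S}\qquad\text{for all }\varrho\ge0.$$

Both events hold together with probability at least $1/2$. The objective then selects body 2 for every $\varrho$. ∎
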